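# Quantum Nonparametric Bandits: The Exact Range of Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reward oracles lower the regret of Lipschitz bandits from $\tilde O(T^{(d+1)/(d+2)})$ to $\tilde O(T^{d/(d+1)})$. We show that this improvement does not depend on Lipschitz structure, and we determine how much larger it can be. Consider any convex symmetric class of reward functions whose arm space has polynomial covering numbers, and take the worst case over the set of available arms. If the classical minimax regret has exponent $(d+1)/(d+2)$, then the quantum minimax regret has exponent $q/(q+1)$, where
$$\max\Big\{\frac d2,\ \frac{2d}{d+2}\Big\}\le q\le d.$$
Every such pair $(d,q)$ occurs. The upper bound comes from one algorithm, Q-RE, which converts a classical regret guarantee into a quantum one with no dependence on the entropy of the function class. Q-RE is optimal up to logarithms for every kernel and every limit on circuit depth. In particular, the minimax regret of quantum bandits with a Matérn-$\nu$ kernel on $[0,1]^d$ is $\tilde\Theta(T^{d/(d+\nu)})$. The previous upper bound was $\tilde O(T^{3d/(2d+2\nu)})$.

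## 1 Introduction

In a nonparametric bandit, the expected reward belongs to a large function class, typically the ball of a Lipschitz, Hölder or kernel norm. A quantum learner accesses each arm through a unitary oracle, which lets it estimate a mean to accuracy $\epsilon$ with about $1/\epsilon$ calls. Yi, Kang and Li (2025) used this to obtain regret $\tilde O(T^{d_z/(d_z+1)})$ for Lipschitz bandits of zooming dimension $d_z$. The classical rate is $T^{(d_z+1)/(d_z+2)}$ (Kleinberg, Slivkins and Upfal 2019).

Such speedups have been found one class at a time, and it is unclear why they should exist in general. Quantum mean estimation accelerates repeated plays of a single arm, whereas a classical algorithm may pool weak evidence from many different arms. The difficulty is already visible for rough kernels, where the known quantum bounds are worse than the classical ones. This paper asks whether every nonparametric bandit admits a quantum speedup, and how large that speedup can be.

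Our contributions are the following.

- **A general reduction.** We introduce *Quantum Residual Elimination* (Q-RE). For every convex symmetric class, it turns a classical bound $T^{(d+1)/(d+2)}$, valid on all arm sets, into the quantum bound $\tilde O(T^{d/(d+1)})$. With circuits of depth $D$, the optimal average regret over $T$ quantum rounds equals that over $DT$ classical rounds, up to logarithms, whenever the latter is at most $1/D$. A classical bound on a single arm set still gives a polynomial speedup.
- **Optimal regret for every kernel.** We match Q-RE by a lower bound for every kernel and every depth. This settles the rate for Matérn kernels and Hölder classes.
- **The exact range of speedups.** We determine all possible pairs of classical and quantum exponents. A second algorithm, *Quantum Signature Decoding* (Q-SD), shows that the dimension in the exponent can be halved, even though arms are never queried in superposition.

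**Table 1: Regret bounds, up to logarithms.** The last two rows take the worst case over arm sets and compare exponents.

| Class | Reference | Classical | Quantum |
|---|---|---|---|
| Lipschitz | Yi et al. (2025) | $T^{\frac{d_z+1}{d_z+2}}$ | at most $T^{\frac{d_z}{d_z+1}}$ |
| Matérn | Hikima et al. (2024) | $T^{\frac{d+\nu}{d+2\nu}}$ | at most $T^{\frac{3d}{2(d+\nu)}}$ |
| Matérn, Hölder | Theorem 4.4 | $T^{\frac{d+\nu}{d+2\nu}}$ | $T^{\frac{d}{d+\nu}}$, tight |
| Any kernel | Theorems 4.3, 5.2 | $T^{\frac{d+1}{d+2}}$ | $T^{\frac d{d+1}}$, tight |
| Any convex symmetric class | Theorem 5.2 | $T^{\frac{d+1}{d+2}}$ | $T^{\frac q{q+1}}$, with exact range $\max\{\frac d2,\frac{2d}{d+2}\}\le q\le d$ |

## 2 Related Work

Wan et al. (2023) introduced the oracle model used here and proved polylogarithmic regret for multi-armed and linear bandits. Dai et al. (2023) extended the model to kernels. Hikima et al. (2024) proved the bound $\tilde O(T^{3/(1+\beta_p)})$ under polynomial eigenvalue decay of order $\beta_p$, which gives the entry in Table 1 at $\beta_p=1+2\nu/d$. Liu, Li and Lui (2026a,b) proved lower bounds for multi-armed and linear bandits. Their algorithms, which combine optimal design with nearly unbiased quantum estimation, are the closest to Q-RE. We know of no earlier matching bounds for quantum Matérn bandits.

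Several ingredients come from earlier work. Linear estimation over convex symmetric classes goes back to optimal recovery (Donoho 1994). Elimination with designs follows Lattimore, Szepesvári and Weisz (2020), and robust averaging of samples from a design follows Camilleri, Jamieson and Katz-Samuels (2021). Subtracting an approximation before quantum estimation is standard in quantum integration (Novak 2001). Giurgica-Tiron et al. (2022) studied the tradeoff between depth and accuracy for one mean, and Cornelissen and Hamoudi (2023) gave a nearly unbiased estimator.

Our lower bounds use the hybrid argument of Bennett et al. (1997). We extract a design from a learner as in the theory of the decision-estimation coefficient (Foster, Golowich and Han 2023; Glasgow and Rakhlin 2023). The general upper bounds of that theory involve the entropy of the function class. This is polynomial in $T$ for nonparametric classes, so we must avoid it. Ma and Scarlett (2026) give a classical lower bound for general kernels, using the regularized design that also appears in Appendix C.

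## 3 Problem Setting and Preliminaries

Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise, and $\tilde O$ hides logarithmic factors.

### 3.1 Nonparametric Bandits

Let $X$ be a set of arms. The class $\mathcal F\subseteq[-\frac12,\frac12]^X$ is nonempty, convex, symmetric ($\mathcal F=-\mathcal F$) and closed in the pointwise topology. The learner knows $\mathcal F$, the horizon $T$ and a nonempty set $S\subseteq X$ of available arms. Rewards lie in $[-1,1]$ and have an unknown mean function $\mu\in\mathcal F$. Writing $\Delta_f(x)=\sup_Sf-f(x)$, the regret is $\sum_{t\le T}\Delta_\mu(x_t)$.

**Covering numbers.** Let $\mathcal N(\eta)$ be the least number of cells in a partition of $X$ such that every $f\in\mathcal F$ varies by at most $\eta$ on each cell. We assume it is finite and set
$$L_T=\log_2\big(2T\,\mathcal N(1/T)\big).$$
The covering numbers are *polynomial* if $\mathcal N(\eta)=O(\eta^{-a})$ for some $a$, in which case $L_T=O(\log T)$. This holds for any class of 1-Lipschitz functions on a compact doubling space. Note that $\mathcal N$ counts cells of arms, not functions.

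**Designs and stars.** For a distribution $p$ on a finite set $S$ and $n>0$, define the *width*
$$b_{p,n}(x)=\sup\{|h(x)|:\ h\in\mathcal F,\ n\,\mathbb E_ph^2\le1\}.$$

**Definition 3.1.** The distribution $p$ is an *$(m,\epsilon)$-design* for $S$ if $b_{p,m/\epsilon^2}\le\epsilon$ on $S$. The *design number* $m(\epsilon)$ is the least positive integer $m$ such that every finite nonempty $S\subseteq X$ has an $(m,\epsilon)$-design.

**Definition 3.2.** The *star number* $s(\epsilon)$ is the largest $s$ for which there are arms $x_1,\dots,x_s$ and functions $f_1,\dots,f_s\in\mathcal F$ with $f_i(x_j)=\epsilon\,\mathbf 1\{i=j\}$.

The second notion is a real-valued version of that of Hanneke and Yang (2015). Rescaling $h$ shows that an $(m,\epsilon)$-design is an $(m,e)$-design for every $e\ge\epsilon$. The uniform distribution on one arm per cell gives $m(\epsilon)\le4\mathcal N(\epsilon/2)$. Also $s(\epsilon)\le\mathcal N(\epsilon/2)$.

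### 3.2 Quantum Computation

**Oracles and learners.** Arm $x$ has a unitary oracle with
$$\mathcal O_x|0\rangle=\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y^x(\omega)\rangle,$$
where the reward $y^x$ has mean $\mu(x)$. In each round the learner may apply any operation or measurement, with countably many outcomes, to its workspace. It then chooses an arm $x_t$ from its classical record and makes at most one call to $\mathcal O_{x_t}$ or $\mathcal O_{x_t}^\dagger$. Our lower bounds also allow controlled calls.

**Depth.** A learner has *depth* $D\in\{1,2,\dots,\infty\}$ if its rounds form consecutive blocks of length at most $D$, with only classical information kept between blocks. The unrestricted model is $D=\infty$. Classical learners, which observe reward samples, have depth 1.

Let $R_D(T;S)$ be the minimax expected regret at depth $D$, over all $\mu\in\mathcal F$ and all oracles. Let $R_{\rm cl}(T;S)$ be its classical counterpart. We set
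$$\mathcal R_D(T)=1+\sqrt{T/D}+\sup_SR_D(T;S),\qquad \mathcal R_{\rm cl}(T)=1+\sqrt T+\sup_SR_{\rm cl}(T;S).$$
The added terms are, up to logarithms, the regret of a two-armed problem. They let us include degenerate classes. We also write
$$\psi_D(\epsilon)=\max\{1,1/(D\epsilon)\}.$$

**Mean estimation.** We use two estimators.

**Lemma 3.3 (Quantum Monte Carlo; Montanaro 2015).** *The procedure QMC estimates $\mu(x)$ within $\epsilon\le1$, with probability at least $1-\delta$, using $O(\epsilon^{-1}\log(2/\delta))$ calls.*

**Lemma 3.4 (Residual estimator).** *Let $\beta\in[-\frac12,\frac12]$, let $k$ be odd and let $\ell\ge1$. There is a procedure $\mathrm{Res}(x,\beta,k,\ell)$ of depth $k$ that makes $k\ell$ calls and returns $W$ with $|W|\le5/k$. If $|\mu(x)-\beta|\le1/k$, then*
$$|\mathbb EW-(\mu(x)-\beta)|\le5\cdot2^{-\ell}/k.$$
*For $k=1$ the procedure is classical.*

Lemma 3.4 is proved in Appendix A.1.

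## 4 Quantum Residual Elimination Algorithm

Suppose a classical estimator draws $n$ arms from $p$. We would like to draw only $n/k^2$ arms and measure each to precision $1/k$, at a total cost of $n/k$. The obstacle is that drawing fewer arms increases the sampling error, however precisely each arm is measured.

Q-RE therefore estimates the *residual* $\mu-v$, where $v$ is the previous estimate. If $|\mu-v|\le1/k$, the sampling error and the measurement error shrink by the same factor. Convexity and symmetry keep the residual in $2\mathcal F$, so the design still applies to it.

Lemma A.1 supplies, for each $x\in S$, weights $a_x:S\to\mathbb R$ with
$$\mathbb E_pa_x^2\le n\,b_{p,n}(x)^2,\qquad |h(x)-\mathbb E_p[a_xh]|\le b_{p,n}(x)\quad\text{for all }h\in\mathcal F.\tag{1}$$

> **Procedure $\mathrm{Refine}(S,v,p,n,k)$**
>
> 1. Draw $\lceil8\ln(2T^2|S|)\rceil$ groups of $\lceil100n/k^2\rceil$ arms, independently from $p$.
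> 2. At each drawn arm $y$, compute $W=\mathrm{Res}(y,v(y),k,\lceil\log_2(5\sqrt n)\rceil)$.
> 3. For each $x\in S$, let $\hat\mu(x)$ be $v(x)$ plus the median of the group averages of $a_x(y)W$.
> 4. Return any $v'\in\mathcal F$ with $|v'-\hat\mu|\le4b_{p,n}$ on $S$. If none exists, return $v$.

> **Algorithm 1: Q-RE**
>
> **Input:** arm set $S$, horizon $T$, depth $D$, accuracy $\epsilon\ge1/T$.
>
> **Initialization:** $S_1$ has one arm of $S$ from each cell, at scale $1/T$, that meets $S$. Set $v_1=0$, $m=m(\epsilon)$ and $e_j=2^{-j}$.
>
> For stage $j=1,2,\dots$, while $e_j\ge16\epsilon$:
>
> 1. Let $k$ be the largest odd integer at most $\min\{D,1/e_j\}$.
> 2. Let $p$ be an $(m,e_j/16)$-design for $S_j$.
> 3. *(Residual estimation.)* Set $v_{j+1}=\mathrm{Refine}(S_j,v_j,p,256m/e_j^2,k)$.
> 4. *(Elimination.)* Set $S_{j+1}=\{x\in S_j:\ v_{j+1}(x)\ge\max_{S_j}v_{j+1}-2e_{j+1}\}$.
>
> Then play any surviving arm. Stop whenever $T$ rounds have been used.

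### 4.1 Regret Analysis

The first theorem is proved in Appendix A.

**Theorem 4.1.** *On every arm set, Q-RE has depth at most $D$ and expected regret at most*
$$CL_T^3\,m(\epsilon)\,\psi_D(\epsilon)+64\epsilon T.$$
*For $D=1$ it is a classical algorithm.*

Conversely, any learner with small regret produces good designs. Combining the two directions gives the reduction, proved in Appendix B.

**Theorem 4.2.** *For every convex symmetric class and all $1\le D\le T$,*
$$\frac{c}{L_{DT}^3}\cdot\frac{\mathcal R_{\rm cl}(DT)}{D}\ \le\ \mathcal R_D(T)\ \le\ CL_{DT}^3\cdot\frac{\mathcal R_{\rm cl}(DT)}{D}\Big(1+\frac{\mathcal R_{\rm cl}(DT)}{T}\Big).$$

The two sides agree up to logarithms whenever $\mathcal R_{\rm cl}(DT)\le T$. In that range, one quantum round is worth $D$ classical rounds. If $\mathcal R_{\rm cl}(n)=\tilde O(n^{(d+1)/(d+2)})$, then depth $D\approx T^{1/(d+1)}$ gives regret $\tilde O(T^{d/(d+1)})$.

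For kernels, Q-RE is optimal at all depths. A *kernel class* consists of the functions $x\mapsto\langle\theta,\varphi_x\rangle$ with $\|\theta\|\le1$, where the features $\varphi_x$ lie in a Hilbert space and $\|\varphi_x\|\le\frac12$. Here $s(\epsilon)$ is the largest number of features that are each at distance at least $\epsilon$ from the span of the others. The next two theorems are proved in Appendix C.

**Theorem 4.3.** *For every kernel class, every $T$ and every $D\le\infty$,*
$$c\,\kappa\le\mathcal R_D(T)\le CL_T^3\,\kappa,\qquad\text{where}\quad\kappa=1+\sqrt{T/D}+\sup_{\epsilon>0}\min\{\epsilon T,\ s(\epsilon)\psi_D(\epsilon)\}.$$

**Theorem 4.4.** *Let $\nu>0$. Let $\mathcal F$ be a ball of the $\nu$-Hölder space or of the Matérn-$\nu$ reproducing kernel Hilbert space on $X=[0,1]^d$, with a fixed radius small enough that $|f|\le\frac12$. As $T\to\infty$, uniformly in $D\le\infty$,*
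$$R_D(T;X)=\tilde\Theta\Big(T^{\frac d{d+\nu}}+D^{-\frac{\nu}{d+2\nu}}\,T^{\frac{d+\nu}{d+2\nu}}\Big).$$
*The upper bound holds on every $S\subseteq X$.*

Thus depth $T^{\nu/(d+\nu)}$ is necessary and sufficient, up to logarithms, for the full speedup.

Theorem 4.2 uses classical guarantees on subsets of arms, because elimination may discard arms that are poor but informative. Without such guarantees, a variant of Q-RE still improves the exponent (Appendix E).

**Theorem 4.5.** *Let $S$ be finite, $A\ge1$ and $\frac12\le\alpha<1$. If $R_{\rm cl}(n;S)\le An^\alpha$ for all $n$, then*
$$R_\infty(T;S)\le C_{A,\alpha}\log_2^3(2T|S|)\ T^{\alpha^2/(1-\alpha+\alpha^2)}.$$
*This exponent is strictly smaller than $\alpha$.*

## 5 Quantum Signature Decoding Algorithm

Some classes allow a larger speedup than kernels do. Suppose that one of $K$ arms has a peak of height $\epsilon$, and that the peak leaves an identifying sign pattern of amplitude $\epsilon/\sqrt K$ on all the arms. Reading this *signature* classically costs $K/\epsilon^2$ samples, the same as inspecting every arm. A quantum learner can read it with about $\sqrt K/\epsilon$ calls, while inspecting every arm costs $K/\epsilon$.

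To use this idea, we must decode convex combinations of peaks, at every accuracy and on every subset of arms. Given $\sigma_1,\dots,\sigma_K\in\{\pm1\}^K$ and a nonempty $U\subseteq[K]$, call $i\in U$ *decodable in $U$* if
$$\Big|\frac1{|U|}\sum_{y\in U}\sigma_i(y)\sigma_{i'}(y)\Big|\le\sqrt{\frac{18\ln K}{|U|}}\qquad\text{for all }i'\in[K]\setminus\{i\}.$$

**Lemma 5.1.** *For every $K\ge2$ there are sign vectors such that, in every nonempty $U\subseteq[K]$, at least half of the elements are decodable.*

Fix such vectors. A *signature block* of height $\epsilon_K\le\frac14$ has arms $[K]$ and reward functions
$$\mu(y)=\epsilon_K\Big(a_y+\frac1{\sqrt K}\sum_{i=1}^Ka_i\sigma_i(y)\Big),\qquad\|a\|_1\le1.\tag{2}$$
Q-SD estimates these rewards and takes the place of Refine in Algorithm 1.

> **Algorithm 2: Q-SD on one block**
>
> **Input:** active arms $U\subseteq[K]$, accuracy $e$.
>
> 1. If $e\ge2\epsilon_K$, return zero for all arms. If $e\le2\epsilon_K/\sqrt K$, go to step 4.
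> 2. Set $z=e/(80\epsilon_K)$ and $\ell=\lceil\log_2(5/z)\rceil$. Let $k$ be the least odd integer at least $\sqrt K/\epsilon_K$.
> 3. While $|U|\ge\max\{\sqrt K/z,\ 18z^{-2}\ln K\}$:
>    - Draw $\Theta(\log(KT))$ groups of $\lceil z^{-2}\rceil$ arms, independently and uniformly from $U$.
>    - At each drawn $y$, use QMC to find $\beta\in[-\frac12,\frac12]$ within $1/k$ of $\mu(y)$. Set $Q=\frac{\sqrt K}{\epsilon_K}(\beta+\mathrm{Res}(y,\beta,k,\ell))$.
>    - For every decodable $i$, estimate $\mu(i)$ by $\epsilon_K$ times the median of the group averages of $\sigma_i(y)Q$. Remove these arms from $U$.
> 4. Estimate each remaining arm within $e$ by QMC.

### 5.1 Regret Analysis

For a class with polynomial covering numbers, define $d_{\rm cl}$ and $d_{\rm qu}$ by
$$\limsup_{T\to\infty}\frac{\log\mathcal R_{\rm cl}(T)}{\log T}=\frac{d_{\rm cl}+1}{d_{\rm cl}+2},\qquad\limsup_{T\to\infty}\frac{\log\mathcal R_\infty(T)}{\log T}=\frac{d_{\rm qu}}{d_{\rm qu}+1}.$$
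Both are nonnegative, and both are finite by Theorem 4.1. Our main theorem describes all possible pairs. It is proved, along with Lemma 5.1, in Appendix D.

**Theorem 5.2.** *A pair $(d,q)\in[0,\infty)^2$ equals $(d_{\rm cl},d_{\rm qu})$ for some convex symmetric class with polynomial covering numbers if and only if*
$$\max\Big\{\frac d2,\ \frac{2d}{d+2}\Big\}\le q\le d.$$
*Every kernel class with polynomial covering numbers has $d_{\rm qu}=d_{\rm cl}$.*

For example, classical exponent $3/4$ permits exactly the quantum exponents in $[1/2,2/3]$. Classical exponent $2/3$ permits exactly those in $[2/5,1/2]$.

**Remark 5.3.** The two lower limits have different causes. The bound $q\ge d/2$ says that the saving in rounds is at most quadratic. For $d<2$ a geometric obstruction is stronger. Combining peaks cancels their signatures and leaves smaller peaks that must be found one arm at a time.

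## 6 Discussion

The improvement that Yi, Kang and Li found for Lipschitz bandits extends to every convex symmetric class, in the worst case over arm sets. It is the smallest possible improvement in the exponent, and it is exact for all kernels.

**Comparison of Q-RE and Q-SD.** Q-RE never measures an arm much more finely than the accuracy it currently needs. Q-SD measures a few arms far more finely in order to learn about the others. Both use one arm per coherent circuit, while the lower bounds allow quantum memory across arms.

**The role of convexity.** Theorem 4.2 fails without it. On $K$ arms, the class $\{0\}\cup\{\pm\frac12\mathbf 1_x:x\in[K]\}$ has classical regret $O(K\log n)$ over $n$ rounds. Its quantum regret is $\Omega(T)$ when $K=T$, by Lemma B.3. At $D=T$, the upper bound of Theorem 4.2 would be polylogarithmic.

**Limitations.** Our bounds are minimax and do not adapt to the zooming dimension of an instance. We count oracle calls and do not bound the cost of computing designs. For a single prescribed arm set, we do not know whether the exponent in Theorem 4.5 is optimal.

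## References

- Awerbuch, B.; Kleinberg, R. 2004. Adaptive routing with end-to-end feedback. *STOC*.
- Bennett, C.; Bernstein, E.; Brassard, G.; Vazirani, U. 1997. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*
- Bourgain, J.; Tzafriri, L. 1987. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*
- Brassard, G.; Høyer, P.; Mosca, M.; Tapp, A. 2002. Quantum amplitude amplification and estimation. *Contemp. Math.*
- Camilleri, R.; Jamieson, K.; Katz-Samuels, J. 2021. High-dimensional experimental design and kernel bandits. *ICML*.
- Cornelissen, A.; Hamoudi, Y. 2023. A sublinear-time quantum algorithm for approximating partition functions. *SODA*.
- Dai, Z.; Lau, G.; Verma, A.; Shu, Y.; Low, B.; Jaillet, P. 2023. Quantum Bayesian optimization. *NeurIPS*.
- Donoho, D. 1994. Statistical estimation and optimal recovery. *Ann. Statist.*
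- Foster, D.; Golowich, N.; Han, Y. 2023. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- Giurgica-Tiron, T.; Kerenidis, I.; Labib, F.; Prakash, A.; Zeng, W. 2022. Low depth algorithms for quantum amplitude estimation. *Quantum*.
- Glasgow, M.; Rakhlin, A. 2023. Tight bounds for $\gamma$-regret via the decision-estimation coefficient. Preprint.
- Hanneke, S.; Yang, L. 2015. Minimax analysis of active learning. *JMLR*.
- Hikima, Y.; Murao, K.; Takemori, S.; Umeda, Y. 2024. Quantum kernelized bandits. *UAI*.
- Kleinberg, R.; Slivkins, A.; Upfal, E. 2019. Bandits and experts in metric spaces. *J. ACM*.
- Lattimore, T.; Szepesvári, C.; Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, M.; Li, Z.; Lui, J. 2026a. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
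- Liu, M.; Li, Z.; Lui, J. 2026b. Regret bounds for quantum linear bandits. arXiv:2611.15237.
- Ma, C.; Scarlett, J. 2026. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Montanaro, A. 2015. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*.
- Novak, E. 2001. Quantum complexity of integration. *J. Complexity*.
- Scarlett, J.; Bogunovic, I.; Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Spielman, D.; Srivastava, N. 2012. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*
- Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*.
- Yi, B.; Kang, Y.; Li, Y. 2025. Quantum Lipschitz bandits. arXiv:2504.02251.

## Appendix A. Analysis of Q-RE

### A.1 Proof of Lemma 3.4

Put $z=(\mu(x)-\beta)/2$. Call the oracle, then rotate an ancilla so that it reads 1 with probability $(2+y-\beta)/4$ when the reward is $y$. The overall probability of reading 1 is $(1+z)/2=\sin^2\theta$, where $\theta=\frac\pi4+\frac12\arcsin z$.

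After $(k-1)/2$ steps of amplitude amplification, this probability is $\sin^2(k\theta)$, and $k$ calls have been made in total (Brassard et al. 2002). Record the outcome as $\pm1$ and multiply it by $(-1)^{(k-1)/2}$. The resulting sign $\xi$ has mean $u=\sin(k\arcsin z)$. For $k=1$, one reward sample suffices to generate $\xi$.

Expand $2\sin(k^{-1}\arcsin u)=\sum_{i\ge1}c_iu^i$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence
$$\sum_i|c_i|\le2\sinh\frac{\pi}{2k}\le\frac{2\sinh(\pi/2)}k\le\frac5k.$$
Generate independent signs $\xi_1,\dots,\xi_\ell$ and return $W=\sum_{i\le\ell}c_i\,\xi_1\cdots\xi_i$. Then $|W|\le5/k$ and $\mathbb EW=\sum_{i\le\ell}c_iu^i$.

If $|z|\le1/(2k)$, convexity of $\arcsin$ on $[0,1]$ gives $k|\arcsin z|\le\pi/6$. So $|u|\le\frac12$, and the full series equals $2z$. The omitted tail is at most $5\cdot2^{-\ell}/k$. ∎

### A.2 Analysis of Refine

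**Lemma A.1.** *Weights satisfying (1) exist.*

*Proof.* Let $V$ be the span of $\mathcal F|_S$, with the norm $\|\cdot\|_{\mathcal F}$ whose unit ball is $\mathcal F|_S$. Give $V\times L^2(p)$ the norm $\max\{\|h\|_{\mathcal F},\sqrt n\|w\|_{L^2(p)}\}$. On the diagonal, the functional $(h,h)\mapsto h(x)$ has norm $b_{p,n}(x)$. By the Hahn–Banach theorem, it has an extension $(h,w)\mapsto\lambda(h)+\mathbb E_p[a_xw]$ of the same norm.

Taking $h=0$ gives the first bound in (1). Taking $w=0$ gives the second, since $\lambda(h)=h(x)-\mathbb E_p[a_xh]$. ∎

**Lemma A.2.** *Let $n\ge1$, and let $v\in\mathcal F$ satisfy $|v-\mu|\le1/k$ on $S$. With probability at least $1-T^{-2}$, Refine returns $v'$ with $|v'-\mu|\le8b_{p,n}$ on $S$. It uses a deterministic number*
$$O\big((k+n/k)\log(2n)\log(2T|S|)\big)$$
*of rounds, and the arm in each round has law $p$.*

*Proof.* Fix $x$, and write $b=b_{p,n}(x)$ and $h=\mu-v\in2\mathcal F$. By (1), $\mathbb E_p[a_xh]$ is within $2b$ of $h(x)$. By Lemma 3.4, the bias of $W$ is at most $n^{-1/2}$. So $\mathbb E[a_x(y)W]$ is within $n^{-1/2}\mathbb E_p|a_x|\le b$ of $\mathbb E_p[a_xh]$.

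The second moment of $a_x(y)W$ is at most $25nb^2/k^2$, so a group average has variance at most $b^2/4$. By Chebyshev's inequality, it lies within $4b$ of $h(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-1/(T^2|S|)$.

Take a union bound over $x$. On the resulting event, $\mu$ is feasible in step 4, and so $|v'-\mu|\le8b_{p,n}$. The count of rounds follows from steps 1 and 2. ∎

### A.3 Analysis of Theorem 4.1

We may assume $m\le T$, since regret never exceeds $T$. Replacing $S$ by $S_1$ costs at most 1, so we measure gaps within $S_1$. We claim that, until Refine first fails, at the start of stage $j$:

- $|v_j-\mu|\le e_j$ on $S_j$;
- $S_j$ contains a best arm of $S_1$;
- every arm in $S_j$ has gap at most $4e_j$.

This holds for $j=1$. If it holds for $j$, then Lemma A.2 applies because $k\le1/e_j$. It gives $|v_{j+1}-\mu|\le8e_j/16=e_{j+1}$ on $S_j$. The elimination rule then keeps a best arm and removes every arm with gap above $4e_{j+1}$. This proves the claim.

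In stage $j$, the value $n=256m/e_j^2$ satisfies $k^2\le n\le T^3$, and $k\ge\frac13\min\{D,1/e_j\}$. The regret of the stage is therefore at most
$$4e_j\cdot CL_T^2\,\frac{m}{e_j^2k}\le C'L_T^2\,m\,\psi_D(\epsilon).$$
There are at most $\log_2T$ stages. Failures contribute at most $T\cdot T^{-2}\log_2T\le1$ in expectation. After the last stage, every surviving arm has gap below $64\epsilon$. If $D=1$, then $k=1$ throughout, so the algorithm is classical. ∎

## Appendix B. Lower Bounds and the Reduction

### B.1 Change of Measure

For $f:S\to[-\frac12,\frac12]$, define an oracle that rotates a qubit by the angle $\frac\pi4+\frac12\arcsin f(x)$ and then writes the reward $\pm1$ with a fixed gate. Its mean reward is $f(x)$. The oracles for $f$ and $g$ differ by at most $|f(x)-g(x)|$ in operator norm, and so do their inverses and controlled versions. Write $\mathbb P_f$ for the law of a learner's record under these oracles, and put $\phi(u)=\min\{|u|,Du^2\}$, with $\phi(u)=|u|$ if $D=\infty$.

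**Lemma B.1.** *Run a learner of depth $D$ for $t$ rounds, and let $Z=\sum_{i\le t}\phi(f(x_i)-g(x_i))$. If $0<a<1$ and $E\subseteq\{Z\le a\}$ is a set of arm sequences, then*
$$|\mathbb P_f(E)-\mathbb P_g(E)|\le a+\sqrt{2a}.$$

*Proof.* Call $\phi(f(x)-g(x))$ the cost of playing $x$. Make the learner halt just before any round that would raise its total cost above $a$. This leaves the probability of $E$ unchanged under every oracle, and the total cost is now always at most $a$.

Let $v=f$ where $|f-g|\le1/D$, and let $v=g$ elsewhere. We compare $f$ with $v$, and then $v$ with $g$.

*Step 1.* We have $|f-v|\le\phi(f-g)$. Replace the calls one at a time, using $v$ before round $i$ and $f$ after it. Because the arm is classical, the state before call $i$ is a mixture over records. Changing that call moves the state by at most $\mathbb E_v|f(x_i)-v(x_i)|$ in trace distance, where halted rounds count as zero. Later operations cannot increase this distance. Summing over $i$ gives $\mathrm{TV}(\mathbb P_f,\mathbb P_v)\le a$. If $D=\infty$, then $v=g$ and the proof is complete.

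*Step 2.* For finite $D$, we have $D(v-g)^2\le\phi(f-g)$. Fix the record at the start of a block. Let $P$ and $Q$ be the laws of the block's outcome under $g$ and $v$, and let $z$ be the block's cost. Put
$$H=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2.$$

Pad the block to $D$ rounds with idle rounds. Replace its measurements by isometries that store their outcomes, so that each call is a unitary controlled by the stored record. Replacing calls one at a time, the two final pure states satisfy
$$\|\Psi_v-\Psi_g\|\le\sum_{i\le D}\sqrt{\mathbb E_g(v(x_i)-g(x_i))^2}\le\sqrt{\mathbb E_Pz}.$$
The last step is Cauchy–Schwarz. Since $\sum\sqrt{PQ}\ge|\langle\Psi_v,\Psi_g\rangle|$, we obtain $H\le\frac12\mathbb E_Pz$.

*Step 3.* Call $\sum\sqrt{PQ}$ the affinity of two laws. We claim that if the unused budget at the start of a block is $\rho\le a$, then the laws of the entire remaining record have affinity at least $1-\rho$. We use backward induction on the blocks. Since $0\le z\le\rho$ and $\sqrt{PQ}\ge\frac12P-\frac12(\sqrt P-\sqrt Q)^2$, the affinity is at least
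$$\sum\sqrt{PQ}\,(1-\rho+z)\ \ge\ (1-H)(1-\rho)+\tfrac12\mathbb E_Pz-\rho H\ =\ 1-\rho+\tfrac12\mathbb E_Pz-H\ \ge\ 1-\rho.$$
This proves the claim. It follows that $\mathrm{TV}(\mathbb P_v,\mathbb P_g)\le\sqrt{1-(1-a)^2}\le\sqrt{2a}$. ∎

We use only $a=1/100$. In that case, $\mathbb P_g(E)\ge\frac34$ implies $\mathbb P_f(E)>\frac12$.

### B.2 From Learners to Designs

**Lemma B.2.** *Let $S$ and $D$ be finite, and put $B=R_D(T;S)+1+\sqrt{T/D}$. For every $g\in\frac12\mathcal F$ there is a distribution $p$ on $S$ with*
$$\mathbb E_p\Delta_g\le6B/T,\qquad b_{p,DT}\le20\Delta_g+100B/T\quad\text{on }S.$$

*Proof.* Take a learner with worst-case expected regret at most $B$. Modify it so that, after the first round in which $\sum_i\Delta_g(x_i)$ exceeds $5B$, it switches permanently to a maximizer of $g$. Let $p$ be the expected empirical distribution of the modified learner's arms under $\mathbb P_g$. Then $\mathbb E_p\Delta_g\le(5B+1)/T\le6B/T$.

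Let $h\in\mathcal F$ satisfy $DT\,\mathbb E_ph^2\le1$, and put $f=g+h/20\in\mathcal F$. For the modified learner, $\mathbb E_gZ\le1/400$. Markov's inequality and Lemma B.1 give $\mathbb P_f(Z\le1/100)>\frac12$. Under $\mathbb P_f$, the original learner has regret at most $4B$ with probability at least $\frac34$. The modified arm sequence is a function of the original one, so some run has both properties.

Consider that run. Since $|u|\le\phi(u)+\sqrt{\phi(u)/D}$, its modified sequence satisfies
$$\sum_i|f(x_i)-g(x_i)|\le1+\sqrt{T/D}\le B.$$
Let $\delta=\max_Sf-\max_Sg$, and suppose $\delta>0$. If no switch has occurred before round $t$, then
$$t\delta+\sum_{i\le t}\Delta_g(x_i)=\sum_{i\le t}\big(\Delta_f(x_i)+f(x_i)-g(x_i)\big)\le5B.$$
By induction no switch ever occurs, and taking $t=T$ gives $\delta\le5B/T$. This bound is trivial if $\delta\le0$. Therefore $h(x)/20\le\Delta_g(x)+5B/T$ for all $x\in S$. Apply the same argument to $-h$. ∎

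Taking $g=0$ gives, for finite $D$,
$$m(\epsilon)\le\lceil DT\epsilon^2\rceil\le2DT\epsilon^2\qquad\text{whenever }\epsilon\ge100\,\mathcal R_D(T)/T.\tag{3}$$
The second inequality uses $\mathcal R_D(T)\ge\sqrt{T/D}$. For $D=1$ we may replace $\mathcal R_1$ by $\mathcal R_{\rm cl}$, which is at least as large.

### B.3 Analysis of Theorem 4.2

Put $n=DT$.

*Upper bound.* Let $\epsilon=100\mathcal R_{\rm cl}(n)/n$, which is at least $1/T$ because $D\le T$. Applying (3) at depth 1 and horizon $n$ gives $m(\epsilon)\le2n\epsilon^2$. By Theorem 4.1, Q-RE at depth $D$ and horizon $T$ has regret at most
$$CL_n^3\,(n\epsilon^2+n\epsilon/D)\le C'L_n^3\Big(\frac{\mathcal R_{\rm cl}(n)^2}{DT}+\frac{\mathcal R_{\rm cl}(n)}D\Big).$$
The added terms satisfy $1+\sqrt{T/D}\le2\mathcal R_{\rm cl}(n)/D$.

*Lower bound.* Let $\epsilon=100\mathcal R_D(T)/T$, so that again $m(\epsilon)\le2n\epsilon^2$. We must show $\mathcal R_{\rm cl}(n)\le CL_n^3\,n\epsilon$. This is trivial if $\epsilon>1$. Otherwise, Q-RE at depth 1 and horizon $n$ is classical and has regret at most $CL_n^3\,n\epsilon$. Also $1+\sqrt n\le n\epsilon$. ∎

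### B.4 Disjoint Peaks

**Lemma B.3.** *Suppose that the restrictions to $S$ of $f_1,\dots,f_M\in\mathcal F$ are nonnegative, have disjoint supports and each have maximum $\epsilon$. Then*
$$R_D(T;S)+1+\sqrt{T/D}\ge c\min\{\epsilon T,\ M\psi_D(\epsilon)\}.$$
*This does not require convexity.*

*Proof.* For $M<8$, use $\min\{\epsilon T,1/(D\epsilon)\}\le\sqrt{T/D}$. Otherwise let $t=\min\{T,\lfloor M/(400\phi(\epsilon))\rfloor\}$. Under $g=0$, the support of some $f_i$ is played at most $t/M$ times in expectation during the first $t$ rounds. With probability at least $\frac34$, it is played at most $4t/M$ times.

On this event $Z\le1/100$, so Lemma B.1 gives it probability above $\frac12$ under $f_i$. On the same event, the regret for $f_i$ is at least $\epsilon t/2$. The claim follows from $\epsilon/\phi(\epsilon)=\psi_D(\epsilon)$. ∎

Taking $S$ to be the arms of a star gives
$$\mathcal R_D(T)\ge c\min\{\epsilon T,\ s(\epsilon)\psi_D(\epsilon)\}.\tag{4}$$

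## Appendix C. Analysis of Kernel and Hölder Classes

### C.1 Analysis of Theorem 4.3

**Lemma C.1.** *For a kernel class, $m(2\epsilon)\le4(s(\epsilon)+1)$.*

*Proof.* Let $s=s(\epsilon)$. Fix a finite $S$ and work in the span of its features. We first find a subspace of dimension at most $s$ that is within $\epsilon$ of all these features.

This is immediate if the span has dimension at most $s$. Otherwise choose $s+1$ features spanning the largest volume. If each were at distance at least $\epsilon$ from the span of the others, the scaled normal vectors would give a star of size $s+1$. So one of them is within $\epsilon$ of the span of the other $s$. Exchanging it for any other feature cannot increase the volume, so every feature of $S$ is within $\epsilon$ of that span.

Put $n=(s+1)/\epsilon^2$. Choose $p$ to maximize $\log\det(I+nA)$, where $A=\mathbb E_p\varphi_y\varphi_y^\top$. The eigenvalues of $A$ after the largest $s$ sum to at most $\epsilon^2$. First-order optimality gives, for all $x\in S$,
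$$\varphi_x^\top(I+nA)^{-1}\varphi_x\le\operatorname{tr}\big(A(I+nA)^{-1}\big)\le s/n+\epsilon^2\le2\epsilon^2.$$
If $\|\theta\|\le1$ and $n\theta^\top A\theta\le1$, then $\theta^\top(I+nA)\theta\le2$. Cauchy–Schwarz gives $|\langle\theta,\varphi_x\rangle|\le2\epsilon$. Thus $p$ is a $(4(s+1),2\epsilon)$-design. ∎

The lower bound of Theorem 4.3 follows from (4). For the upper bound, let $\epsilon=\kappa/T$. Then $\epsilon T$ exceeds the supremum in the definition of $\kappa$, so $s(\epsilon)\psi_D(\epsilon)\le\kappa$. Also $\psi_D(\epsilon)\le\kappa$, because $\kappa\ge1+\sqrt{T/D}$. Now apply Theorem 4.1 with accuracy $2\epsilon$, together with Lemma C.1. ∎

### C.2 Analysis of Theorem 4.4

Here constants may depend on the class. Both classes are uniformly Hölder continuous, so their covering numbers are polynomial. They also have two standard properties, for every cube of side $w\le1$ in $X$:

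- **(a)** On the cube, each $f\in\mathcal F$ is within $Cw^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.
- **(b)** The class contains a nonnegative bump of height $cw^\nu$ supported in the interior of the cube.

For Hölder balls, these follow from Taylor's theorem and scaling. The Matérn space is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. A fixed smooth bump rescaled to width $w$ has norm $O(w^{-\nu})$ there, which gives (b).

For (a), take the Fourier integral of an extension of $f$. Replace $e^{i\xi\cdot x}$ by its Taylor polynomial on the cube when $|\xi|\le1/w$, and by zero otherwise. By Cauchy–Schwarz, the error is at most
$$C\Big(\int\min\{1,(w|\xi|)^{2\lfloor\nu\rfloor+2}\}\,|\xi|^{-2\nu-d}\,d\xi\Big)^{1/2}=C'w^\nu.$$

*Upper bound.* Fix a finite $S$ and $\epsilon\le1$. Split $X$ into $M=w^{-d}$ cubes, and let $r$ be the number of monomials of degree at most $\lfloor\nu\rfloor$. In each cube, choose a basis of maximum volume among the monomial vectors of the points of $S$. By Cramer's rule, every other such vector is a combination of the basis with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2004). By (a), every $h\in\mathcal F$ and $x\in S$ satisfy
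$$|h(x)|\le r\max_{y\text{ chosen}}|h(y)|+(r+1)Cw^\nu.$$

Choose $w\asymp\epsilon^{1/\nu}$ so that the last term is at most $\epsilon/2$. Let $p$ be uniform on the chosen points, of which there are at most $rM$. If $\mathbb E_ph^2\le\epsilon^2/(4r^3M)$, the first term is also at most $\epsilon/2$. Hence $m(\epsilon)\le C\epsilon^{-d/\nu}$.

The value
$$\epsilon_*=\max\{T^{-\nu/(d+\nu)},\ (DT)^{-\nu/(d+2\nu)}\}$$
solves $\epsilon T=\epsilon^{-d/\nu}\psi_D(\epsilon)$. Theorem 4.1 gives regret $\tilde O(\epsilon_*T)$, which is the stated rate.

*Lower bound.* As in Scarlett, Bogunovic and Cevher (2017), take one bump from (b) in each cube of a grid with $1/w=\lceil\epsilon_*^{-1/\nu}\rceil$. Lemma B.3 gives $R_D(T;X)+1+\sqrt{T/D}\ge c\,\epsilon_*T$. Finally, $1+\sqrt{T/D}=o(\epsilon_*T)$ uniformly in $D$. ∎

## Appendix D. Analysis of Theorem 5.2

### D.1 Cancelling Signatures

We use the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the following form due to Spielman and Srivastava (2012). *Every nonzero $k\times k$ matrix $G$ has at least $\lfloor\|G\|_F^2/(4\|G\|^2)\rfloor$ columns that form a matrix with smallest singular value at least $\|G\|_F/(2\sqrt k)$.* Here $\|\cdot\|_F$ is the Frobenius norm.

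**Lemma D.1.** *If $m$ is an integer with $1\le m<m(\epsilon)$, then $s(\epsilon/\sqrt m)\ge\lfloor m/400\rfloor$.*

*Proof.* We may assume $m\ge400$. Some finite $S$ has no $(m,\epsilon)$-design. After rescaling and a change of sign, for every $p$ there are $h\in\mathcal F$ and $x\in S$ with $h(x)=\epsilon$ and $\mathbb E_ph^2\le\epsilon^2/m$. The set $\mathcal F|_S$ is compact, so the minimax theorem gives a distribution on pairs $(h,x)$ with $h(x)=\epsilon$ and
$$\mathbb E\,h(y)^2\le\epsilon^2/m\qquad\text{for every }y\in S.$$

Draw $k=\lfloor m/16\rfloor$ independent pairs $(h_i,x_i)$, and set $A_{ij}=h_i(x_j)/\epsilon$. Write $A=I+E$. The diagonal of $E$ is zero, so independence gives $\mathbb E\|E\|_F^2\le k^2/m\le k/16$. Fix an outcome with $\|E\|_F^2\le k/16$.

At most $k/4$ singular values of $E$ exceed $\frac12$. Let $\Pi$ project onto the orthogonal complement of their left singular vectors, and put $G=\Pi A$. Then
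$$\|G\|\le\tfrac32,\qquad\|G\|_F\ge\sqrt{3k/4}-\sqrt k/4\ge\tfrac35\sqrt k.$$
Restricted invertibility gives a set $J$ of at least $\lfloor k/25\rfloor=\lfloor m/400\rfloor$ columns on which $G$, and hence $A$, has smallest singular value at least $3/10$.

For each $j\in J$ there is therefore a vector $a$ with $\|a\|_2\le10/3$ and $\sum_ia_iA_{ij'}=\mathbf 1\{j=j'\}$ for all $j'\in J$. Since $\|a\|_1\le\frac{10}3\sqrt k\le\sqrt m$, the function $m^{-1/2}\sum_ia_ih_i$ lies in $\mathcal F$. These functions form a star of height $\epsilon/\sqrt m$ on $\{x_j:j\in J\}$. ∎

### D.2 Necessity

We first show that
$$d_{\rm cl}=\inf\{u\ge0:\ m(\epsilon)=O(\epsilon^{-u})\text{ as }\epsilon\to0\}.\tag{5}$$
If $m(\epsilon)=O(\epsilon^{-u})$, Theorem 4.1 with $D=1$ gives $\mathcal R_{\rm cl}(T)=\tilde O(T^{(u+1)/(u+2)})$. Conversely, suppose $\mathcal R_{\rm cl}(T)=O(T^{(u+1)/(u+2)})$. Apply (3) with $D=1$ and $T$ a large constant multiple of $\epsilon^{-(u+2)}$. This gives $m(\epsilon)=O(\epsilon^{-u})$, proving (5).

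Theorem 4.1 with $D=\infty$ now yields $d_{\rm qu}\le d_{\rm cl}$.

Next let $u>d_{\rm qu}$, so that $\mathcal R_\infty(T)=O(T^{u/(u+1)})$. Take $T$ to be a large constant multiple of $\epsilon^{-(u+1)}$. Then $\mathcal R_\infty(T)$ is $O(\epsilon^{-u})$ and is at most a small constant times $\epsilon T$. Since $\mathcal R_T(T)=\mathcal R_\infty(T)+1$, we can apply (3) with $D=T$. Together with (4), this gives
$$m(\epsilon)=O(\epsilon^{-2u}),\qquad s(\epsilon)=O(\epsilon^{-u}).\tag{6}$$
The first bound and (5) give $u\ge d_{\rm cl}/2$.

The second bound and Lemma D.1, with $m=m(\epsilon)-1$, give $m=O(1+\epsilon^{-u}m^{u/2})$. If $u<2$, it follows that $m(\epsilon)=O(\epsilon^{-2u/(2-u)})$. By (5), $u\ge2d_{\rm cl}/(d_{\rm cl}+2)$. This inequality is trivial if $u\ge2$. Letting $u$ decrease to $d_{\rm qu}$ proves both lower limits.

For a kernel class, Lemma C.1 and (6) give $m(\epsilon)=O(\epsilon^{-u})$. Hence $d_{\rm qu}=d_{\rm cl}$.

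### D.3 Analysis of Q-SD

*Proof of Lemma 5.1.* Choose all signs independently and uniformly. Fix $U$ of size $u$. Call a pair $\{i,i'\}$ *bad* if it violates the inequality that defines decodability. By Hoeffding's inequality, a pair is bad with probability at most $2K^{-9}$.

If more than half of $U$ is not decodable, the graph of bad pairs has more than $u/2$ non-isolated vertices. It then contains a forest with $t=\lceil u/4\rceil$ edges. Along the edges of a fixed forest, the product vectors $\sigma_i\sigma_{i'}$ are independent. There are at most $K^{4t}$ choices of $U$ and at most $K^{2t}$ choices of forest. The total failure probability is thus at most
$$\sum_{u=1}^K(2K^{-3})^{\lceil u/4\rceil}\le2K^{-2}<1.\qquad∎$$

**Lemma D.2.** *Let $e\ge1/T$. With probability at least $1-T^{-3}$, Q-SD estimates every input arm within $e$. It plays only input arms, and it uses*
$$\tilde O\Big(\frac1e\min\Big\{K,\ \frac{\sqrt K\epsilon_K}e\Big\}\Big)$$
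*rounds, where logarithms in $K$ and $T$ are hidden. It uses no rounds if $e\ge2\epsilon_K$.*

*Proof.* The two cases in step 1 follow from $|\mu|\le2\epsilon_K$ and Lemma 3.3. In the remaining case, (2) gives $|\mu(i)-\epsilon_Ka_i|\le\epsilon_K/\sqrt K\le e/2$. So it suffices to estimate $a_i$ within $40z$.

Give each QMC call a small enough failure probability, inverse polynomial in $KT$. We analyze the experiment in which any inaccurate $\beta$ is replaced by $\mu(y)$. It agrees with the real experiment unless a QMC call fails. By (2) and Lemma 3.4,
$$Q=\sqrt K\,a_y+\sum_{i'}a_{i'}\sigma_{i'}(y)+\zeta,\qquad|\zeta|\le6,\qquad|\mathbb E[\zeta\mid y]|\le z.$$

Let $i$ be decodable in $U$, and consider one group average of $\sigma_i(y)Q$. The first term contributes at most $\sqrt K/|U|\le z$ in expected absolute value. The other two terms together are bounded by 7. By decodability and the loop condition, the mean of their contribution is within $2z$ of $a_i$. Their group average has standard deviation at most $7z$.

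The expected absolute error is therefore at most $10z$. By Markov's inequality, the error is at most $40z$ with probability at least $\frac34$. The median and a union bound give the claimed confidence.

The loop runs at most $1+\log_2K$ times, by Lemma 5.1. Each pass costs $\tilde O(k/z^2)=\tilde O(\sqrt K\epsilon_K/e^2)$ rounds. Since $z\ge1/(40\sqrt K)$, only $\tilde O(\sqrt K/z)$ arms reach step 4. They cost $\tilde O(1/e)$ rounds each, which gives the same total. ∎

### D.4 Sufficiency

The class $\{0\}$ realizes $(0,0)$. Now fix $d>0$ and $q$ in the stated range. For every $K\in\{16,32,64,\dots\}$, take two blocks of $K$ arms:

- a signature block of height $\epsilon_K=\frac14K^{-1/d}$;
- a *cube block*, on which all functions bounded by $\frac12K^{-1/q}$ are allowed.

Let $X$ be the disjoint union of all the blocks, and let $\mathcal F$ be the product of their classes. This class is convex, symmetric and closed.

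*The classical exponent.* Merge all blocks whose functions are bounded by $\eta/2$ into one cell, and give every other arm its own cell. Since $q\le d$, this shows $\mathcal N(\eta)=O(\eta^{-d})$. Hence $m(\epsilon)=O(\epsilon^{-d})$.

For the reverse bound, let $p$ be any distribution on a signature block, and choose $i$ with $p(i)\le1/K$. Let $h$ be the function (2) in which $a$ is the $i$-th unit vector. Then $h(i)>\epsilon_K/2$ and $\mathbb E_ph^2\le4\epsilon_K^2/K$. So $m(\epsilon_K/2)>K/16$. By (5), $d_{\rm cl}=d$.

*The quantum exponent.* The cube blocks give $s(\frac12K^{-1/q})\ge K$. By (6), $d_{\rm qu}\ge q$.

For the upper bound, run Algorithm 1 with $\epsilon=T^{-1/(q+1)}$, replacing steps 1–3 by estimation of each block to accuracy $e=e_{j+1}$. Blocks whose functions are bounded by $e$ are estimated by zero, and only $O(\log T)$ blocks remain. Use QMC on each active arm of the remaining cube blocks, at a total cost of $\tilde O(e^{-q-1})$ rounds.

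Use Q-SD on the remaining signature blocks, all of which have $K\le e^{-d}$. For these blocks,
$$\min\{K,\ K^{1/2-1/d}/e\}\le\begin{cases}e^{-d/2},&d\ge2,\\ e^{-2d/(d+2)},&d<2.\end{cases}$$
The first case uses $K\le e^{-d}$. In the second case, one term increases with $K$, the other decreases, and they meet at $K=e^{-2d/(d+2)}$. Both bounds are at most $e^{-q}$.

By Lemma D.2, a stage therefore lasts $\tilde O(e^{-q-1})$ rounds. As in Appendix A.3, its arms have gap $O(e)$, and failures contribute $O(1)$ in expectation. The total regret is $\tilde O(\epsilon^{-q}+\epsilon T)=\tilde O(T^{q/(q+1)})$. Hence $d_{\rm qu}=q$. ∎

## Appendix E. Analysis of Theorem 4.5

Here constants may depend on $A$ and $\alpha$. Put $\gamma=1/(1-\alpha)\ge2$ and $L=\log_2(2T|S|)$. For $0<r\le1$, let $n(r)=\lceil(300A/r)^\gamma\rceil$. Apply Lemma B.2 at depth 1 and horizon $n(r)$, where $B\le3A\,n(r)^\alpha$. For each $g\in\frac12\mathcal F$ it gives a distribution $p$ with
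$$\mathbb E_p\Delta_g\le r,\qquad b_{p,n(r)}\le20\Delta_g+r.\tag{7}$$
Choose powers of two $\epsilon\le u\le\frac12$ with $\epsilon\asymp T^{-(1-\alpha)/(1-\alpha+\alpha^2)}$ and $u\asymp\epsilon^\alpha$. The algorithm has two phases. It makes $O(L)$ calls to Refine, whose failures add $O(1)$ to the expected regret.

*Phase 1.* Start with $v=0$. For $e=\frac12,\frac14,\dots$ while $e>u$, replace $v$ by $\mathrm{Refine}(S,v,p,n(r),k)$. Here $r=e/16$, the distribution $p$ comes from (7) for the zero function, and $k$ is the largest odd integer at most $1/e$. By Lemma A.2, each call halves the error bound. After $O(L^3u^{1-\gamma})$ rounds, $|v-\mu|\le u$ on all of $S$.

*Phase 2.* Keep this $v$ fixed, and let $k$ be the largest odd integer at most $1/u$. Starting from $g=v$ and $e=u$, we maintain $g\in\mathcal F$ with
$$|g-\mu|\le e+\tfrac12\Delta_\mu\quad\text{on }S.\tag{8}$$
This implies $|\max_Sg-\max_S\mu|\le e$, and hence
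$$\tfrac12\Delta_\mu-2e\le\Delta_g\le\tfrac32\Delta_\mu+2e.\tag{9}$$

While $e>\epsilon$, take $p$ from (7) for the function $g/1280$ and $r=e/32$. Let $g'=\mathrm{Refine}(S,v,p,n(r),k)$. By Lemma A.2 and (9),
$$|g'-\mu|\le\tfrac18\Delta_g+\tfrac14e\le\tfrac12e+\tfrac3{16}\Delta_\mu.$$
So (8) continues to hold when $(g,e)$ is replaced by $(g',e/2)$.

By (7), $\mathbb E_p\Delta_g\le40e$, and so $\mathbb E_p\Delta_\mu\le84e$ by (9). The expected regret of this call is therefore
$$O\big(L^2e\,(1/u+ue^{-\gamma})\big)=O\big(L^2(1+u\epsilon^{1-\gamma})\big).$$
When $e=\epsilon$, play a maximizer of $g$ for the remaining rounds. Its gap is at most $4\epsilon$ by (9).

The total expected regret is $O\big(L^3(u^{1-\gamma}+u\epsilon^{1-\gamma})+\epsilon T\big)$. With our choices of $u$ and $\epsilon$, each of $u^{1-\gamma}$, $u\epsilon^{1-\gamma}$ and $\epsilon T$ has order $T^{\alpha^2/(1-\alpha+\alpha^2)}$. This exponent is below $\alpha$ because $(1-\alpha)^2>0$. ∎
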